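# The Optimal Distortion of Sliced-Wasserstein Distances on Cartan-Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sliced-Wasserstein distances have been extended to Cartan-Hadamard manifolds through geodesic and horospherical projections. We determine how closely *any* sliced distance can follow the Wasserstein distance on the manifolds used in practice, whatever the projections and the slicing measure. Consider measures with at most $k\ge2$ atoms in a ball of radius $R$ of a symmetric Cartan-Hadamard manifold. We prove that the least possible distortion with respect to $W_1$ is of order $(\log R)^\kappa$. The exponent $\kappa$ is $0$ on flat spaces and in rank one, $1/3$ on the product of a Euclidean space with a rank-one space, and $1/2$ in all other cases. The exponent $1/3$ is attained by a new family of projections built from a multiplicative cascade. The lower bounds already hold for uniform measures on two points.

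## 1 Introduction

Hyperbolic spaces, spaces of Symmetric Positive Definite (SPD) matrices and their products are common models for hierarchies, covariances and labelled data. Comparing distributions on them with the Wasserstein distance is expensive. Bonet, Drumetz and Courty (2024) therefore introduced the Cartan-Hadamard Sliced-Wasserstein discrepancies (CHSW), which average one-dimensional Wasserstein distances over geodesic or horospherical projections. They show that CHSW is at most the Wasserstein distance, obtain a reverse Hölder inequality for flat metrics, and suggest looking for other projections adapted to the geometry.

This raises a question that comes before any choice of projections: on which manifolds can slicing be as faithful as it is in Euclidean space?

The benchmark has to be chosen with care. Even in the plane, no sliced distance is bi-Lipschitz equivalent to $W_1$ on all measures (Naor and Schechtman, 2007). Euclidean slicing does achieve this equivalence on measures with a bounded number of atoms, with constants independent of the size of the domain. We ask for the same guarantee on manifolds.

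We find that it is available on hyperbolic space. It fails on $\mathbb R\times\mathbb H^2$, where the best slicing of a ball of radius $R$ loses a factor of order $(\log R)^{1/3}$. On $\mathbb H^2\times\mathbb H^2$, the loss is of order $(\log R)^{1/2}$. These are the only three behaviors among symmetric spaces of non-positive curvature.

**Contributions.** After some background in Section 2, we define the optimal distortion in Section 3 and state the classification (Theorem 3). Section 4 applies it to the manifolds considered by Bonet et al. (2024). Section 5 constructs slicings of optimal order, and Section 6 gives the matching lower bounds. Detailed proofs are in the appendices.

## 2 Background

### 2.1 Optimal Transport and Slicing

**Wasserstein Distance.** Let $\mu,\nu$ be finitely supported probability measures on a metric space $(Z,d)$. The distance $W_1(\mu,\nu)$ is the least mean of $d$ under a coupling of $\mu$ and $\nu$. It also equals the supremum of $\int f\,\mathrm d(\mu-\nu)$ over 1-Lipschitz $f$, and is thus a norm of $\mu-\nu$. For any $f:Z\to\mathbb R$,
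$$W_1(f_\#\mu,f_\#\nu)=\int_{\mathbb R}|\mu(f>t)-\nu(f>t)|\,\mathrm dt. \tag{1}$$

**Cartan-Hadamard Sliced-Wasserstein.** On a Cartan-Hadamard manifold with origin $o$, $\mathrm{CHSW}_1(\mu,\nu)$ is the mean of $W_1(P^v_\#\mu,P^v_\#\nu)$ over unit vectors $v$ at $o$. Here $P^v$ is either the coordinate of the nearest-point projection on the geodesic $t\mapsto\exp_o(tv)$, or the Busemann function of this geodesic.

### 2.2 Cartan-Hadamard Manifolds

**The Class of Spaces.** A Cartan-Hadamard manifold of dimension at least two is *pinched* if its sectional curvatures lie between two negative constants. We consider manifolds of positive dimension of the form
$$\mathcal M=\mathbb R^m\times\mathcal X,\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_q,\qquad m,q\ge0, \tag{2}$$
where each $\mathcal X_i$ is either pinched or an irreducible symmetric space of non-compact type. This includes all symmetric Cartan-Hadamard manifolds. Let $\rho$ be the sum of the ranks of the $\mathcal X_i$, a pinched factor counting for one.

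**Large-Scale Geometry.** A map $\iota$ is a quasi-isometric embedding if $d(x,x')/C-C\le d(\iota x,\iota x')\le Cd(x,x')+C$ for some $C$. We use three known results.

* **(F1)** A pinched manifold embeds quasi-isometrically in a real hyperbolic space of finite dimension (Bonk and Schramm, 2000).
* **(F2)** Homogeneous and pinched Cartan-Hadamard manifolds, and their finite products, have finite Nagata dimension (Lang and Schlichenmaier, 2005). That is, there is $C\ge1$ such that for each $s>0$ the space has a cover by sets of diameter at most $Cs$, with every set of diameter at most $s$ meeting at most $C$ of them.
* **(F3)** A symmetric space of non-compact type and rank at least two contains a quasi-isometric copy of $\mathbb H^2\times\mathbb H^2$ (Bensaid and Nguyen, 2024, extending Fisher and Whyte, 2018).

**Notation.** The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend at most on $\mathcal X$, its origin and the number of atoms $k$. In the proofs, a product of two spaces carries the sum of the two distances, which changes the Riemannian distance by a factor at most $\sqrt2$. Trees have edges of length one and are identified with their vertex sets unless stated otherwise.

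## 3 Distortion of Sliced-Wasserstein Distances

### 3.1 General Slicings

We put no restriction on the form of the projections.

**Definition 1 (Slicing).** A slicing of $Z$ is a $\sigma$-finite measure space $(\Theta,\lambda)$ with a jointly measurable family of maps $P^\theta:Z\to\mathbb R$. Its sliced distance and its Lipschitz constant are
$$\mathrm{SW}(\mu,\nu)=\int_\Theta W_1(P^\theta_\#\mu,P^\theta_\#\nu)\,\mathrm d\lambda(\theta),\qquad \mathrm{Lip}(\mathrm{SW})=\sup_{x\ne x'}\frac{\mathrm{SW}(\delta_x,\delta_{x'})}{d(x,x')}.$$

Pushing an optimal coupling forward gives $\mathrm{SW}\le\mathrm{Lip}(\mathrm{SW})\,W_1$. Sums, averages and positive multiples of sliced distances are sliced distances. On a finite rooted tree, $W_1$ is itself a sliced distance: take one projection per edge, namely the indicator of the subtree below it (see, e.g., Le et al., 2019).

**Definition 2 (Optimal distortion).** Let $D_k(Z)$ be the infimum of the numbers $D$ for which some slicing of $Z$ satisfies
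$$D^{-1}\,W_1(\mu,\nu)\le \mathrm{SW}(\mu,\nu)\le W_1(\mu,\nu)$$
for all probability measures $\mu,\nu$ with at most $k$ atoms each.

### 3.2 The Classification

**Theorem 3.** *Let $\mathcal M$ be as in (2) and let $k\ge2$. For all $R\ge2$,*
$$D_k\big(B(o,R)\big)\asymp
\begin{cases}
1&\text{if }\rho=0,\text{ or if }\rho=1\text{ and }m=0,\\
(\log R)^{1/3}&\text{if }\rho=1\text{ and }m\ge1,\\
(\log R)^{1/2}&\text{if }\rho\ge2.
\end{cases}$$
*The constants do not depend on $m$. The lower bounds hold even if the comparison is only required for measures of the form $\frac12(\delta_x+\delta_{x'})$, $x,x'\in B(o,R)$.*

The lower bounds also cover every discrepancy of the form $\|\int\Psi\,\mathrm d(\mu-\nu)\|_{L^1(\lambda)}$. Indeed, the slicing $P^\theta(x)=\Psi(x)(\theta)$ dominates this discrepancy and agrees with it on Dirac masses. Since Hilbert spaces embed linearly and isometrically in $L^1$, this includes all Maximum Mean Discrepancies.

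### 3.3 Related Works

**Sliced Distances.** Definition 1 contains CHSW, generalized slicing (Kolouri et al., 2019) and tree slicing (Le et al., 2019). It does not contain projections chosen after seeing $\mu$ and $\nu$, which can be exact (Díaz Martín et al., 2026). In Euclidean space, Hölder comparisons with $W_1$ go back to Bonnotte (2013); see Niles-Weed and Shkrob (2026) for recent results. A bi-Lipschitz comparison for a bounded number of points appears in Carrière et al. (2017).

**Embeddings of Curved Spaces.** The upper bounds $1$ and $\sqrt{\log R}$ in Theorem 3 use established methods. These are random trees in negative curvature (Krauthgamer and Lee, 2006; Gartland, 2024) and multiscale Hilbert embeddings (Bourgain, 1986; Tessera, 2011). To our knowledge, the upper bound $(\log R)^{1/3}$ and the two lower bounds on products are new. The planar obstructions of Naor and Schechtman (2007) and Gartland and Ostrovskii (2026) need an unbounded number of atoms and do not involve curvature.

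**Flatness of Level Sets.** Our lower bounds follow the principle of Cheeger and Kleiner (2010) and Lee and Raghavendra (2010): at a suitable scale, the level sets of a Lipschitz map into $L^1$ are nearly monotone or flat. Naor and Young (2018, 2022) obtained sharp rates on Heisenberg groups, where an unexpected exponent also occurs. Haettel (2016) compares straight walls across overlapping flats of a building. We measure flatness by a Gaussian barycenter deficit, close to that of Eldan (2015), and sum it over scales by a heat flow computation in the manner of Bakry and Ledoux (1996). The resulting estimate is an analogue of that of Jones (1990).

## 4 Examples

| Manifold | Optimal distortion for $k\ge2$ |
|---|---|
| Pullback Euclidean (Mahalanobis, Log-Euclidean, Log-Cholesky) | $1$ |
| Hyperbolic space $\mathbb H^d$ | $1$ |
| Feature-label space $\mathbb R^{d_x}\times\mathbb H^{d_y}$, $d_x\geq 1$, $d_y\geq 2$ | $(\log R)^{1/3}$ |
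| Affine-invariant $2\times2$ SPD matrices | $(\log R)^{1/3}$ |
| Products of at least two hyperbolic spaces | $(\log R)^{1/2}$ |
| Affine-invariant $d\times d$ SPD matrices, $d\ge3$ | $(\log R)^{1/2}$ |
| Siegel spaces of rank at least two | $(\log R)^{1/2}$ |

**Hyperbolic Spaces.** The optimal slicings improve exponentially on CHSW. Let $x\in\mathbb H^2$ be at distance $R$ from $o$. For both projections, $v\mapsto P^v(x)$ has total variation $4R$ on the circle. Rotating $x$ by a small angle $\alpha$ therefore moves $\delta_x$ by at most $2R\alpha/\pi$ in $\mathrm{CHSW}_1$, and by $(1+o(1))\alpha\sinh R$ in $W_1$. For Dirac masses near $o$, the ratio of the two distances tends to $2/\pi$. Hence $\mathrm{CHSW}_1$ has distortion at least $\sinh(R)/R$.

**Product Manifolds.** If all the $\mathcal X_i$ are pinched, adding the optimal slicings of the factors gives $D_1(B(o,R))\lesssim1$. On these products, the obstruction is thus invisible on Dirac masses. It comes from pairs of measures with the same marginals,
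$$\mu=\tfrac12\big(\delta_{(s,x)}+\delta_{(s',x')}\big),\qquad \nu=\tfrac12\big(\delta_{(s,x')}+\delta_{(s',x)}\big), \tag{3}$$
for which $W_1(\mu,\nu)=\min\big(d(s,s'),d(x,x')\big)$. In a feature-label space, (3) is the exchange of two labels.

**Other Orders.** For $1<p\le2$, one can define the distortion in the same way with $W_p$ and $(\int W_p^p\,\mathrm d\lambda)^{1/p}$. It is then of order $\sqrt{\log R}$ whenever $\rho\ge1$, with constants depending on $p$. The upper bound follows from Lemmas 11 and 12. The lower bound holds on Dirac masses, because $\mathcal M$ contains binary trees (Appendix C.6) and the binary tree of depth $N$ has distortion at least $c_p\sqrt{\log N}$ in $L^p$ (Bourgain, 1986). This is why we focus on $p=1$.

## 5 Optimal Slicings

The main case is the product of a Euclidean ball and a tree. The proofs are in Appendix B.

### 5.1 The Cascade Projection

Let $\mathcal T$ be a finite rooted tree of depth at most $N\ge2$, let $Z=B_{\mathbb R^m}(0,N)\times\mathcal T$, and put $n=2k$. Let $b\ge2$ be the least integer with $2^{b^2}\ge1600n$ and $2^{b^3}\ge400nN$, and set $L=b^3$. Thus $b\lesssim(\log N)^{1/3}$.

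**Cells.** View $\mathcal T$ as a metric tree. Attach a ray to each leaf, and attach above the root a segment whose length is uniform in $[0,2^L]$. Let $u(x)$ be the distance from $x$ to the top of this segment. For $j\in\mathbb Z$, the *cells of generation $j$* are the connected components of the sets $\{i2^j<u\le(i+1)2^j\}$, $i\in\mathbb Z$. They are nested and have diameter at most $2^{j+1}$.

Write $Q_j(x)$ for the cell containing $x$. Let $h_j(x)$ be $+1$ or $-1$ according to whether $u(x)$ lies in the first or second half of its dyadic interval of length $2^j$. Let $t_j(x)=\mathrm{dist}(u(x),2^j\mathbb Z)$.

**Weights.** Give the cells independent variables $\xi_Q$, uniform in $[-1,1]$. For $-3\le j\le L$, set
$$m_j(x)=1+b^{-1}\xi_{Q_j(x)}h_j(x),$$
and set $m_j=1$ for $j<-3$. Define
$$w_j=\prod_{j<i\le L}m_i,\qquad w=w_{-4}.$$
Each $w_j$ is positive, has mean one at every point, and is constant on cells of generation $j$.

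**Projection.** Let $U(x)$ be the integral of $w$ along the path from the top to $x$. Let $\chi_a$ be independent centered Gaussian fields on $\mathbb R^m$ with covariance $e^{-|s-s'|^2}$. The *cascade projection* is the random function
$$P(s,x)=U(x)+\frac1b\sum_{a\in\{b^2,2b^2,\dots,b^3\}}w_a(x)\,t_a(x)\,\chi_a(2^{-a}s). \tag{4}$$

**Proposition 4.** *The slicing (4) satisfies $\mathrm{Lip}(\mathrm{SW})\le2$, and $\mathrm{SW}\gtrsim W_1/b$ on measures with at most $k$ atoms. Hence $D_k(Z)\lesssim(\log N)^{1/3}$.*

The exponent arises as follows. The function $U$ separates branches with relative precision $1/b$, and its mean slope is one however many scales are used. Its local slope typically changes by a constant factor every $b^2$ scales, after which a new Euclidean term is needed to match it. Each Euclidean term costs $1/b$. We can afford $b$ of them, and they cover $b^3$ scales.

### 5.2 From Trees to Manifolds

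At large scales, we replace a pinched factor by a random tree. At small scales, and when $\rho\ge2$, we use Gaussian projections of a Euclidean embedding.

**Proposition 5.** *The upper bounds in Theorem 3 hold.*

## 6 Lower Bounds

Products of trees are unions of planar sheets that overlap along half-planes. We study the level sets of the projections on these sheets. The proofs are in Appendix C. The constants in Propositions 6 to 9 are absolute.

### 6.1 Flatness Across Scales

Call $E\subset\mathbb R^2$ *rectilinear* if it or its complement is a finite union of bounded axis-parallel rectangles. Write $\mathrm{Per}(E;V)$ for the length of its boundary in $V$, and $\mathrm{Per}(E)$ for the total length.

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^2$. Let $\mathcal I=\Phi'\circ\Phi^{-1}$, where $\Phi$ is the normal distribution function. Define
$$\operatorname{def}(E)=\mathcal I(\gamma(E))-\Big|\int_Ez\,\mathrm d\gamma(z)\Big|.$$
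This deficit vanishes on half-planes. It is summable over scales.

**Proposition 6.** *For every rectilinear $E$, we have $\operatorname{def}(E)\ge0$ and*
$$\int_0^\infty\!\!\int_{\mathbb R^2}\operatorname{def}\Big(\frac{E-z}{r}\Big)\,\mathrm dz\,\frac{\mathrm dr}{r^2}\lesssim\mathrm{Per}(E).$$

### 6.2 Gluing Sheets

We use coordinates $(s,y)$ in the plane. The next two statements say that nearly flat level sets barely distinguish the measures in (3).

**Proposition 7 (Four sheets).** *Let $E_{ab}$, $a,b\in\{0,1\}$, be rectilinear sets with $E_{0b}=E_{1b}$ on $\{s<0\}$ and $E_{a0}=E_{a1}$ on $\{y<0\}$. Let $\Omega=[-12,12]^2$. For $0<\tau\le1$,*
$$\int_{[0,1]^2}\Big|\sum_{a,b}(-1)^{a+b}\mathbf 1_{E_{ab}}\Big|\lesssim\sum_{a,b}\Big(\tau\,\mathrm{Per}(E_{ab};\Omega)+\frac1\tau\operatorname{def}(E_{ab})\Big).$$

With only two sheets, an almost horizontal boundary may travel far before entering the shared half-plane. We follow it using the maps $A_j(s,y)=(2^{-j}s,y)$.

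**Proposition 8 (Two sheets).** *Let $E,E'$ be rectilinear sets that coincide on $\{y<0\}$, and let $g=\mathbf 1_E-\mathbf 1_{E'}$. Let $J$ be an integer larger than an absolute constant, and let $\tau=2^{-J}$. Then*
$$\int_{\mathbb R\times[0,1]}|g(s+1,y)-g(s,y)|\,\mathrm ds\,\mathrm dy\lesssim\sum_{F=E,E'}\Big(\tau\,\mathrm{Per}(F;\{|y|\le12\})+\frac1\tau\sum_{j=0}^J\int_{\mathbb R}\operatorname{def}\big(A_j(F-(s,0))\big)\,\mathrm ds\Big).$$

### 6.3 Products of Trees

Let $\mathcal B_N$ be the binary tree of depth $N$.

**Proposition 9.** *For $N\ge2$,*
$$D_2(\{0,\dots,N\}\times\mathcal B_N)\gtrsim(\log N)^{1/3},\qquad D_2(\mathcal B_N\times\mathcal B_N)\gtrsim(\log N)^{1/2}.$$
*Both bounds use the upper comparison in Definition 2 only on Dirac masses, and the lower comparison only on the pairs (3).*

The lower bounds in Theorem 3 follow by embedding these two models in $\mathcal M$ (Appendix C.6).

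## 7 Future Works and Discussions

We determined the optimal order of distortion of sliced distances on all symmetric Cartan-Hadamard manifolds and on products of pinched manifolds. In particular, two spaces may each admit a faithful slicing while their product admits none.

Several questions remain. We did not optimize the constants in $k$, and the joint dependence on $k$ and $R$ is open. Our results concern the exact sliced distance, and do not bound the number of Monte-Carlo projections needed to estimate it. Finally, we do not know which other exponents occur on Cartan-Hadamard manifolds outside the class (2).

## Appendix A. Useful Lemmas

In Appendices A and B, $\mu\ne\nu$ have at most $k$ atoms each. We write $\sigma=\mu-\nu$ and let $S$ be the union of the supports, so that $|S|\le n=2k$.

**Lemma 10.** *There is a nonempty $A\subsetneq S$ such that $T=\mathrm{dist}(A,S\setminus A)$ satisfies*
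$$\operatorname{diam}A\le nT,\qquad W_1(\mu,\nu)\le n^2\,T\,|\sigma(A)|.$$
*Moreover, for every map $f$ from $S$ to a metric space,*
$$W_1(f_\#\mu,f_\#\nu)\ge\mathrm{dist}\big(f(A),f(S\setminus A)\big)\,|\sigma(A)|. \tag{5}$$

*Proof.* Start from singletons and repeatedly merge two closest clusters. The merging distances do not decrease. So when $A$ and $A'$ merge at distance $T$, we have $\mathrm{dist}(A,S\setminus A)=T$ and $\operatorname{diam}(A\cup A')\le nT$.

Keep the signed mass of each cluster at one of its points. At this merge, move the mass $\sigma(A)$ to the point of $A'$, at cost at most $nT|\sigma(A)|$. After fewer than $n$ merges, the signed measure is zero. The merge with the largest $T|\sigma(A)|$ gives the first claim.

For (5), let $\Delta$ be the distance on its right-hand side, and use the 1-Lipschitz function $\min(\Delta,\mathrm{dist}(\cdot,f(A)))$. ∎

**Lemma 11.** *Let $F:Z\to\mathbb R^l$ be Lipschitz, and let $G$ be a standard Gaussian vector. The slicing $P=\langle G,F\rangle$ has Lipschitz constant at most that of $F$. With probability at least $1/2$,*
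$$|P(p)-P(q)|\ge n^{-2}|F(p)-F(q)|\quad\text{for all }p,q\in S.$$
*Consequently, $\mathrm{SW}(\mu,\nu)\gtrsim\mathrm{dist}(F(A),F(S\setminus A))\,|\sigma(A)|$.*

*Proof.* We have $\mathbb E|\langle G,v\rangle|\le|v|$ and $\mathbb P(|\langle G,v\rangle|<\eta|v|)\le\eta$. Apply a union bound over at most $n^2/2$ pairs, and then (5). ∎

**Lemma 12.** *There are maps $F_0,F_1$ from $B_{\mathcal X}(o,R)$ to Euclidean spaces such that*
$$\min(1,d(x,x'))\lesssim|F_0(x)-F_0(x')|\lesssim d(x,x'),$$
$$d(x,x')\lesssim|F_1(x)-F_1(x')|\lesssim\sqrt{\log R}\;d(x,x').$$

*Proof.* Let $\mathcal N$ be a maximal 1-separated subset of $\mathcal X$. The curvature is bounded, so balls of fixed radius contain boundedly many points of $\mathcal N$. For the same reason, the maps $\log_z$ are uniformly bi-Lipschitz on $B(z,3)$.

Put $\eta_z(x)=\min(1,(3-d(x,z))_+)$ and
$$F_0(x)=\big(\eta_z(x),\ \eta_z(x)\log_zx\big)_{z\in\mathcal N}.$$
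Bounded overlap gives the upper bound. For the lower bound, choose $z$ with $d(x,z)\le1$. If $d(x',z)\le2$, use that $\log_z$ is bi-Lipschitz. Otherwise, either $\eta_z(x')\le3/4$ or $|\eta_z(x')\log_zx'|\ge3/2$. In both cases, the blocks indexed by $z$ differ by at least $1/4$.

For $r>0$, take the cover in (F2) with $s=r/(2C)$, and let $H_r(x)=\big((s/2-d(x,V))_+\big)_V$, where $V$ ranges over the cover. At most $C$ coordinates are nonzero at each point, so $H_r$ is $O(1)$-Lipschitz. If $d(x,x')\ge r$, the coordinate of a set containing $x$ gives $|H_r(x)-H_r(x')|\ge s/2$.

Let $F_1$ be the direct sum of $F_0$ and the $H_r$ for $r=1,2,4,\dots$ up to $2R$. Only finitely many coordinates are nonzero on the ball. ∎

**Lemma 13.** *Let $\mathcal X$ be pinched. There is a random map $\pi$ from $B_{\mathcal X}(o,R)$ to a random finite rooted tree of depth $O(R)$ such that, with $C$ independent of $R$,*
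$$\mathbb E\,d(\pi x,\pi x')\le Cd(x,x'),\qquad d(\pi x,\pi x')\ge d(x,x')/C-C\quad\text{almost surely}.$$

*Proof.* Enumerate $\mathcal N$, draw a radius uniformly in $[1,2]$, and round each $x$ to the first point of $\mathcal N$ within this radius. By bounded overlap, $x$ and $x'$ are rounded differently with probability $O(\min(1,d(x,x')))$.

By (F1), map the rounded points quasi-isometrically into an upper half-space $\mathbb R^l\times(0,\infty)$. Their images lie in $[-2^H,2^H]^l\times[2^{-H},2^H]$ for an integer $H\lesssim R$.

Translate the dyadic cubes of $\mathbb R^l$ with sides $2^{-H},\dots,2^H$ by a common uniform vector in $[0,2^H)^l$. Order them by inclusion and add a root at level $H+1$. Send $(z,h)$ to the cube of side $2^{\lfloor\log_2h\rfloor}$ containing $z$, and keep the finite subtree joining the images to the root.

For two points $(z,h)$ and $(z',h')$, let $M=\max(h,h',|z-z'|)$. Their hyperbolic distance is $2\log M-\log h-\log h'+O(1)$. Their tree distance is $2i_*-\log_2h-\log_2h'+O(1)$, where $i_*$ is the level of their common ancestor.

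We always have $i_*\ge\log_2M-O(1)$. The grid of side $2^i$ separates $z$ from $z'$ with probability $O(2^{-i}|z-z'|)$, so $\mathbb Ei_*\le\log_2M+O(1)$. This gives the second claim, and the first up to an additive constant. That constant is only incurred when $x$ and $x'$ are rounded differently, so it contributes $O(d(x,x'))$ in expectation. ∎

## Appendix B. Proofs of Section 5

### B.1 Proof of Proposition 4

**Lipschitz constant.** The function $w_at_a$ is continuous, since $t_a$ vanishes on the boundaries of the cells of generation $a$. Its derivative with respect to $u$ is $w_ah_a$. The sum in (4) has $b$ terms, so $\mathbb E|\partial_uP|\le2$.

Also, $t_a\le2^{a-1}$ and $\mathbb E|\chi_a(z)-\chi_a(z')|\le\sqrt2|z-z'|$. Hence $\mathbb E|P(s,x)-P(s',x)|\le|s-s'|$. Together, these give $\mathrm{Lip}(\mathrm{SW})\le2$.

**Conservation of mass.** Let $\Gamma$ be a descending segment on which $u$ runs through a dyadic interval of length $2^i$, $i\le L$. Then
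$$\int_\Gamma w=2^i\,w_i|_\Gamma. \tag{6}$$
This is clear for $i\le-4$. It follows for larger $i$ by induction, because the values of $m_i$ on the two halves of $\Gamma$ have mean one.

**Choice of scales.** Take $A$ and $T$ from Lemma 10, and let $T_1=\max(T,1)\le4N$. Choose $j\ge-3$ with
$$2^j\le T_1/8<2^{j+1}.$$
Let $a$ be the least positive multiple of $b^2$ with $2^a\ge100nT_1$. The definition of $b$ gives $j<a\le L$ and $a-j\le2b^2$.

Fix $(s_0,x_0)\in A$. With probability at least $1/2$, the length of the top segment is such that
$$t_a(x_0)\ge2^a/8,\qquad t_j(x)\ge2^j/(8n)\quad\text{for all }(s,x)\in A. \tag{7}$$
Indeed, each of the two requirements fails with probability at most $1/4$. Since $\operatorname{diam}A\le2^a/100$, the tree coordinates of the points of $A$ then lie in a single cell of generation $a$, and satisfy $t_a\ge2^a/10$.

Condition on such a length and on all the $\xi_Q$ of generations greater than $a$. The common value $\bar w$ of $w_a$ on $A$ is now fixed. We claim that for $p=(s,x)\in A$, $q=(s',x')\in S\setminus A$ and $0<\eta\le1/8$,
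$$\mathbb P\big(|P(p)-P(q)|\le\eta\,\bar w\,T/b\big)\lesssim\eta^{1/3}. \tag{8}$$

**First case: $|s-s'|\ge T/2$.** Condition on everything except $\chi_a$. Then $P(p)-P(q)$ is a constant plus
$$\alpha\,\chi_a(2^{-a}s)-\alpha'\,\chi_a(2^{-a}s'),\qquad\alpha\ge\bar w\,2^a/(10b).$$
Whatever the value of $\alpha'$, the variance is at least
$$\alpha^2\big(1-\exp(-2\cdot4^{-a}|s-s'|^2)\big)\gtrsim(\bar wT/b)^2.$$
The probability in (8) is therefore $O(\eta)$.

**Second case: $|s-s'|<T/2$.** Then $d(x,x')$ is an integer greater than $T/2$, hence at least $T_1/2$. So $x'$ lies outside $Q=Q_j(x)$. The path from the top to $x'$ either misses $Q$ or crosses it completely. By (6), $P(q)$ does not depend on $\xi_Q$.

On the other hand, $P(p)$ is affine in $\xi_Q$. Let $\tilde w=\prod_{i<j}m_i$, and let $\Gamma_x$ be the part in $Q$ of the path from the top to $x$. The coefficient of $\xi_Q$ in $P(p)$ is
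$$b^{-1}w_j(x)\,(c+G),\qquad c=\int_{\Gamma_x}h_j\tilde w. \tag{9}$$
Here $G$ collects the terms of the sum in (4) whose index is less than $j$. It does not involve $\xi_Q$, and it is a centered Gaussian variable, possibly zero, once all the $\xi$'s are fixed.

We first bound $c$ from below. Extend $\Gamma_x$ to a descending segment crossing $Q$. By (6), $\tilde w$ has integral $2^{j-1}$ on each half of this segment. Thus $c$ is the integral of $\tilde w$ between $x$ and the nearer end. By (7), this part contains a dyadic segment of length $2^i\ge2^j/(16n)$. Every multiplier is at least $1/2$, so (6) gives
$$c\ge2^i\,2^{-(j-i)}\ge2^j/(16n)^2\gtrsim T.$$

Put $\zeta=\eta^{1/3}\le1/2$. The density of a centered Gaussian at a point $t\neq0$ is at most $1/|t|$, whatever the variance. Hence $\mathbb P(|c+G|\le\zeta c)\le4\zeta$.

Next, the symmetry of the $\xi$'s gives $\mathbb E\,m_i(x)^{-1}\le(1-b^{-2})^{-1}$ for $j<i\le a$. By independence and Markov's inequality,
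$$\mathbb P\big(w_j(x)\le\zeta\bar w\big)\le\zeta\,(1-b^{-2})^{-2b^2}\lesssim\zeta.$$

Neither of these two events involves $\xi_Q$. Outside them, the coefficient (9) has absolute value $\gtrsim\zeta^2\bar wT/b$. Integrating over $\xi_Q$ bounds the probability in (8) by $O(\zeta+\eta/\zeta^2)=O(\eta^{1/3})$.

**Conclusion.** Choose $\eta$ small in terms of $k$. By (8) and a union bound, with conditional probability at least $1/2$, the sets $P(A)$ and $P(S\setminus A)$ are at least $\eta\bar wT/b$ apart. Given the length of the top segment, $\bar w$ has mean one. Therefore (5) and Lemma 10 give
$$\mathrm{SW}(\mu,\nu)\ge\frac{\eta}{4b}\,T\,|\sigma(A)|\gtrsim\frac{W_1(\mu,\nu)}{b}.\qquad∎$$

### B.2 Proof of Proposition 5

Take $A$ and $T$ from Lemma 10. If $\rho=0$, apply Lemma 11 to the identity map. For any $\rho$, applying it to $(s,x)\mapsto(s,F_1(x))$ gives distortion $O(\sqrt{\log R})$.

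Now let $\rho=1$. Let $\mathrm{SW}'$ be given by Lemma 11 for the map $(s,x)\mapsto(s,F_0(x))$. Then
$$\mathrm{Lip}(\mathrm{SW}')\lesssim1,\qquad\mathrm{SW}'(\mu,\nu)\gtrsim\min(T,1)\,|\sigma(A)|.$$

Next, draw $\pi$ as in Lemma 13, and let $\hat\pi=\mathrm{id}\times\pi$. Compose $\hat\pi$ with a slicing of its target that has Lipschitz constant at most one and distortion $D$. If $m=0$, the tree slicing gives $D=1$. If $m\ge1$, Proposition 4 gives $D\lesssim(\log R)^{1/3}$. Averaging over $\pi$ yields a sliced distance $\mathrm{SW}''$ with $\mathrm{Lip}(\mathrm{SW}'')\lesssim1$.

If $T$ exceeds a suitable constant, then $\hat\pi(A)$ and $\hat\pi(S\setminus A)$ are at distance $\gtrsim T$. In that case, (5) gives $\mathrm{SW}''(\mu,\nu)\gtrsim T|\sigma(A)|/D$. For smaller $T$, we use $\mathrm{SW}'$. In all cases, $\mathrm{SW}'+\mathrm{SW}''\gtrsim W_1/D$. ∎

## Appendix C. Proofs of Section 6

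### C.1 Proof of Proposition 6

The deficit is unchanged by taking complements, so we may assume that $E$ is bounded and has positive area. Choose a unit vector $e$ with $\langle e,\int_Ez\,\mathrm d\gamma\rangle=|\int_Ez\,\mathrm d\gamma|$. Choose $c$ so that $H=\{\langle e,z\rangle>c\}$ has the same Gaussian measure as $E$. Since $\int_H\langle e,z\rangle\,\mathrm d\gamma=\mathcal I(\gamma(E))$,
$$\operatorname{def}(E)=\int(\mathbf 1_H-\mathbf 1_E)(\langle e,z\rangle-c)\,\mathrm d\gamma=\int_{E\triangle H}|\langle e,z\rangle-c|\,\mathrm d\gamma\ge0. \tag{10}$$

Let $f_r(z)=\gamma((E-z)/r)$. Then $\partial_rf_r=r\Delta f_r$, and
$$\operatorname{def}\big((E-z)/r\big)=\mathcal I(f_r(z))-r|\nabla f_r(z)|.$$
Put $\mathcal J(r)=r^{-1}\int\mathcal I(f_r)\,\mathrm dz$. Integrating by parts and using $\mathcal I\,\mathcal I''=-1$, we get
$$-\mathcal J'(r)=\frac1{r^2}\int\Big(\mathcal I(f_r)-\frac{r^2|\nabla f_r|^2}{\mathcal I(f_r)}\Big)\mathrm dz\ \ge\ \frac1{r^2}\int\big(\mathcal I(f_r)-r|\nabla f_r|\big)\,\mathrm dz. \tag{11}$$
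The inequality uses $r|\nabla f_r|\le\mathcal I(f_r)$, which follows from (10). The differentiation and the integration by parts are valid because $f_r$ and its derivatives have Gaussian decay in $z$, while $\mathcal I'(f_r)=-\Phi^{-1}(f_r)$ grows at most linearly.

Finally, $\mathcal I(t)\lesssim\sqrt{\min(t,1-t)}$ gives
$$\mathcal I(f_r(z))\lesssim\exp\big(-\mathrm{dist}(z,\partial E)^2/(4r^2)\big).$$
A side of $\partial E$ of length $l$ therefore contributes $O(l+r)$ to $\mathcal J(r)$. Hence $\limsup_{r\to0}\mathcal J(r)\lesssim\mathrm{Per}(E)$. Since $\mathcal J\ge0$, integrating (11) concludes the proof. ∎

### C.2 Approximation by Half-Planes

We identify an affine function $\ell$ on $\mathbb R^2$ with its vector of three coefficients, and write $\|\ell\|$ for the Euclidean norm of this vector. Areas are denoted by $|\cdot|$. Set
$$\varepsilon(E)=\min_{\|\ell\|=1}\int_{\Omega\cap(E\triangle\{\ell>0\})}|\ell|,$$
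and call a minimizer a *fit* of $E$.

We say that $\ell$ is *central* if it has a zero in $[-3,3]^2$. We say that it is *steep* if its zero set is a line, possibly vertical, with slope of absolute value at least one. A central steep function has a zero in $[-8,8]\times\{-2\}$. A central function that is not steep has a zero in $\{-2\}\times[-8,8]$.

**Lemma 14.** *Let $E,E'$ be rectilinear sets with fits $\ell,\ell'$.*

*(a) For $|z|\le1$, $\varepsilon(E)\lesssim\operatorname{def}(E-z)$.*

*(b) $|\Omega\cap(E\triangle\{\ell>0\})|\lesssim\sqrt{\varepsilon(E)}$.*

*(c) If $\ell$ is not central, then $\mathbf 1_E$ is within $4\varepsilon(E)$ of the constant $0$ or $1$ in $L^1([-2,2]^2)$. If $\ell$ is central and $\varepsilon(E)$ is below an absolute constant, then $\mathrm{Per}(E;\Omega)\gtrsim1$.*

*(d) Let $\ell_1,\ell_2$ have norm one, and let $V\subset\Omega$ be a unit disc centered at a zero of $\ell_1$. Then*
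$$|\Omega\cap\{\ell_1\ell_2<0\}|\lesssim\|\ell_1-\ell_2\|\lesssim|V\cap\{\ell_1\ell_2<0\}|.$$

*(e) If $E=E'$ on an open unit disc in $\Omega$ centered at a zero of $\ell$, then*
$$\|\ell-\ell'\|+|\Omega\cap(E\triangle E')|\lesssim\sqrt{\varepsilon(E)+\varepsilon(E')}.$$

*Proof.* (a) Apply (10) to $E-z$ and translate back. The resulting affine function has norm at least one, and the translated Gaussian density is bounded below on $\Omega$.

(b) If $\|\ell\|=1$, then either $|\nabla\ell|\ge1/100$ or $|\ell|\ge1/2$ on $\Omega$. In both cases,
$$|\Omega\cap\{|\ell|\le t\}|\lesssim t\quad\text{for all }t>0. \tag{12}$$
The area in (b) is thus at most $O(t)+\varepsilon(E)/t$. Optimize over $t$.

(c) If $\ell$ is not central, it has constant sign on $[-2,2]^2$, and $|\ell|\ge1/4$ there. If it is central and $\varepsilon(E)$ is small, then by (b) both $E$ and its complement have area $\gtrsim1$ in $\Omega$. Apply the relative isoperimetric inequality in the square.

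(d) Where $\ell_1\ell_2<0$, we have $|\ell_1|\le|\ell_1-\ell_2|$. So (12) gives the first inequality.

For the second, send $\Omega$ to the sphere by the bi-Lipschitz map $z\mapsto(z,1)/|(z,1)|$. The set $\{\ell_1\ell_2<0\}$ corresponds to two opposite lunes of angle $\vartheta\ge\|\ell_1-\ell_2\|$. The image of $V$ contains a cap of fixed radius $r_0$ centered on an edge of one lune. Take spherical coordinates whose poles are the tips of this lune. The intersection of the cap and the lune contains a coordinate rectangle with sides $r_0/2$ in latitude and $\min(\vartheta,r_0/2)$ in longitude. Its area is $\gtrsim\vartheta$.

(e) By (b), the set $\{\ell\ell'<0\}$ has area $O(\sqrt{\varepsilon(E)+\varepsilon(E')})$ in the disc. Apply (d), and then (b) again. ∎

### C.3 Proof of Proposition 7

Let $\Lambda$ be the left-hand side, let $\ell_{ab}$ be fits of the $E_{ab}$, and let $\varepsilon=\sum\varepsilon(E_{ab})$. Since $\Lambda\le2$, Lemma 14(a) allows us to assume that $\varepsilon$ is smaller than any fixed absolute constant.

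Suppose that no fit is central. By Lemma 14(c), each indicator is within $4\varepsilon$ of a constant in $L^1([-2,2]^2)$. The four constants are equal, because the sets agree on the negative quadrant. Hence $\Lambda\lesssim\varepsilon$, as required.

Otherwise, after relabelling and possibly exchanging the coordinates, $\ell_{00}$ is central and steep. Then $\mathrm{Per}(E_{00};\Omega)\gtrsim1$. As $\sqrt\varepsilon\le\tau+\varepsilon/\tau$, it suffices to prove that $\Lambda\lesssim\sqrt\varepsilon$.

Let $z_0\in[-8,8]\times\{-2\}$ be a zero of $\ell_{00}$. Lemma 14(e) gives
$$\|\ell_{00}-\ell_{01}\|+|\Omega\cap(E_{00}\triangle E_{01})|\lesssim\sqrt\varepsilon.$$
It remains to show that $|[0,1]^2\cap(E_{10}\triangle E_{11})|\lesssim\sqrt\varepsilon$. There are three cases.

* If neither $\ell_{10}$ nor $\ell_{11}$ is central, use Lemma 14(c) as above.
* If one of them is central and steep, use Lemma 14(e).
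* Otherwise, some $\ell_{1b}$ has a zero in $\{-2\}\times[-8,8]$. By Lemma 14(e), it is within $O(\sqrt\varepsilon)$ of $\ell_{0b}$, and hence of $\ell_{00}$. Since $|\nabla\ell_{00}|\gtrsim1$, it has a zero within distance one of $z_0$. Lemma 14(e) then applies to $E_{10}$ and $E_{11}$. ∎

### C.4 Proof of Proposition 8

**Reduction to one interval.** Define
$$\Lambda(s)=\int_0^1|g(s+1,y)-g(s,y)|\,\mathrm dy,$$
$$v(s)=\sum_{F=E,E'}\mathrm{Per}\big(F;[s-13,s+13]\times[-12,12]\big),\qquad \Delta(s)=\sum_{F=E,E'}\sum_{j=0}^J\operatorname{def}\big(A_j(F-(s,0))\big).$$
We show that every real number lies in an open interval $I$ such that
$$\int_I\Lambda\lesssim\int_I\big(\tau v+\Delta/\tau\big). \tag{13}$$
Any compact interval is then covered by finitely many such intervals with overlap at most two. Since $\int v=26\sum_F\mathrm{Per}(F;\{|y|\le12\})$, summing (13) proves the proposition.

By translation, it suffices to treat the point $0$. For $0\le j\le J$, let $I_j=(-2^j,2^j)$, and let $\Lambda_j$ and $v_j$ be the means of $\Lambda$ and $v$ on $I_j$. Let $\ell_j,\ell_j'$ be fits of $A_jE$ and $A_jE'$, and put $\varepsilon_j=\varepsilon(A_jE)+\varepsilon(A_jE')$.

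By Lemma 14(a), $\varepsilon_j\lesssim\Delta(s)$ for all $s\in I_j$. Therefore (13) holds on $I_j$ under either of the following conditions:
$$\text{(A)}\quad\Lambda_j\lesssim\varepsilon_j/\tau;\qquad\qquad\text{(B)}\quad\Lambda_j\lesssim\tau+\sqrt{\varepsilon_j}\ \text{ and }\ v_j\gtrsim1.$$
With $g_j=g\circ A_j^{-1}$, a change of variables gives
$$\Lambda_j=\frac12\int_{[-1,1]\times[0,1]}|g_j(s+2^{-j},y)-g_j(s,y)|\,\mathrm ds\,\mathrm dy\le|\Omega\cap(A_jE\triangle A_jE')|. \tag{14}$$
If some $\varepsilon_j\ge\tau$, then (A) holds because $\Lambda\le2$. We assume from now on that $\varepsilon_j<\tau$ for all $j$.

**The first scale.** If neither $\ell_0$ nor $\ell_0'$ is central, Lemma 14(c) gives $\Lambda_0\lesssim\varepsilon_0$, and (A) holds. By symmetry, we may thus assume that $\ell_0$ is central. Lemma 14(c) then gives $v_0\gtrsim1$.

If $\ell_0$ is steep, Lemma 14(e) and (14) give (B) for $j=0$. Otherwise, its zero line is $y=\alpha_0+\beta_0s$, with $|\alpha_0|\le6$ and $|\beta_0|<1$.

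**Following the line.** Suppose that $j<J$ and that the zero line of $\ell_j$ is $y=\alpha_j+\beta_js$, with $|\alpha_j|\le7$ and $|\beta_j|<1$. Let $\tilde\ell$ be $\ell_{j+1}\circ A_1$ divided by its norm.

By Lemma 14(b), both $\{\ell_j>0\}$ and $\{\tilde\ell>0\}$ differ from $A_jE$ by an area $O(\sqrt\tau)$ in $\Omega$. Lemma 14(d), applied at the point $(0,\alpha_j)$, gives $\|\ell_j-\tilde\ell\|\lesssim\sqrt\tau$. The coefficient of $y$ in $\ell_j$ has absolute value at least $1/\sqrt{51}$. Hence the zero line of $\ell_{j+1}$ is a graph $y=\alpha_{j+1}+\beta_{j+1}s$, with
$$|\alpha_{j+1}-\alpha_j|+|\beta_{j+1}-2\beta_j|\le C\sqrt\tau$$
for an absolute constant $C$.

We take $J$ large enough that $CJ\sqrt\tau=CJ2^{-J/2}\le1$. The induction then continues until the first $j\ge1$ for which $|\beta_j|\ge1$ or $j=J$. At this index, $|\alpha_j|\le7$ and $|\beta_j|\le3$.

**The last scale.** We check (B) at this index. Over $|s|\le1$, the zero line of $\ell_j$ stays in $\{|y|\le10\}$. By Lemma 14(b), the means of $\mathbf 1_E$ on $I_j\times[11,12]$ and on $I_j\times[-12,-11]$ differ by at least $1/2$. Integrating along vertical lines gives
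$$\mathrm{Per}\big(E;I_j\times[-12,12]\big)\ge|I_j|/2,$$
and so $v_j\gtrsim1$.

If $|\beta_j|\ge1$, then $\ell_j$ has a zero in $[-9,9]\times\{-2\}$. Lemma 14(e) and (14) give $\Lambda_j\lesssim\sqrt{\varepsilon_j}$. The same bound holds if $\ell_j'$ is central and steep.

In the remaining case, $j=J$, and each of $\ell_J,\ell_J'$ either is not central or has a zero line with slope of absolute value less than one. A horizontal shift by $2^{-J}=\tau$ then changes each of the sets $\{\ell_J>0\}$ and $\{\ell_J'>0\}$ by an area at most $2\tau$ in $[-1,1]\times[0,1]$. Lemma 14(b) and the equality in (14) give $\Lambda_J\lesssim\tau+\sqrt{\varepsilon_J}$. So (B) holds in all cases. ∎

### C.5 Proof of Proposition 9

We may assume that $N$ is large. Consider a slicing with $\mathrm{Lip}(\mathrm{SW})\le1$ and $\mathrm{SW}\ge W_1/D$ on the pairs (3). After subtracting constants, all its projections vanish at a fixed base point.

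The vertices of $\mathcal B_N$ are the binary words of length at most $N$. For $\omega\in\{0,1\}^N$, let $\omega[y]$ be its prefix of length $\lfloor y\rfloor$. Let $\omega^{y_0}$ be obtained from $\omega$ by flipping the letter in position $\lfloor y_0\rfloor+1$. This operation preserves the uniform law. Moreover,
$$\omega[y]=\omega^{y_0}[y]\ \text{ for }y\le y_0,\qquad d(\omega[y],\omega^{y_0}[y])=2(\lfloor y\rfloor-\lfloor y_0\rfloor)\ \text{ for }y\ge y_0. \tag{15}$$

**A segment times a tree.** Define $f^\theta_\omega(s,y)=P^\theta(\lfloor s\rfloor,\omega[y])$ on $[0,N)^2$, and extend it by zero. The sets $E_\omega=\{f^\theta_\omega>t\}$ are rectilinear.

The integral of $\mathrm{Per}(E_\omega)$ over $t$ is the sum of the absolute jumps of $f^\theta_\omega$ across the unit edges of the grid. After integration over $\theta$, an interior edge contributes at most $1$, and each of the $4N$ boundary edges contributes $O(N)$. Thus
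$$\iint\mathrm{Per}(E_\omega)\,\mathrm dt\,\mathrm d\lambda\lesssim N^2. \tag{16}$$

Fix $y_0\in[0,N/2]$ and $r\in[4,N/4]$, and let $g=\mathbf 1_{E_\omega}-\mathbf 1_{E_{\omega^{y_0}}}$. Apply Proposition 8 after translating by $-(0,y_0)$ and dividing by $r$. With $F$ ranging over $E_\omega$ and $E_{\omega^{y_0}}$, we obtain
$$\begin{aligned}
&\frac1{r^2}\int_{\mathbb R}\int_{y_0}^{y_0+r}|g(s+r,y)-g(s,y)|\,\mathrm dy\,\mathrm ds\\
&\quad\lesssim\sum_F\Big(\frac\tau r\,\mathrm{Per}\big(F;\{|y-y_0|\le12r\}\big)+\frac1{\tau r}\sum_{j=0}^J\int_{\mathbb R}\operatorname{def}\Big(\frac{A_j(F-(s,y_0))}r\Big)\mathrm ds\Big).
\end{aligned}\tag{17}$$
We average (17) over $\omega$ and integrate it against $\mathrm dt\,\mathrm d\lambda\,\mathrm dy_0\,\mathrm dr/r$.

For $s\in[0,N/2]$ and $y\in[y_0+r/2,y_0+r]$, formula (1) gives
$$\iint|g(s+r,y)-g(s,y)|\,\mathrm dt\,\mathrm d\lambda=2\,\mathrm{SW}(\mu,\nu)$$
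for a pair of the form (3). By (15), this pair satisfies $W_1(\mu,\nu)\ge r/2$. So the left-hand side of (17) integrates to $\gtrsim N^2\log N/D$.

By Fubini's theorem and (16), the perimeter term integrates to $O(\tau N^2\log N)$.

For the last term, the substitution $z'=A_jz$ and Proposition 6 give
$$\int_0^\infty\!\!\int_{\mathbb R^2}\operatorname{def}\Big(\frac{A_j(F-z)}r\Big)\mathrm dz\,\frac{\mathrm dr}{r^2}\lesssim2^j\,\mathrm{Per}(A_jF)\le2^j\,\mathrm{Per}(F).$$
Since $\sum_{j\le J}2^j\le2/\tau$, this term integrates to $O(N^2/\tau^2)$. Altogether,
$$\frac1D\lesssim\tau+\frac1{\tau^2\log N}.$$
Choosing $\tau=2^{-J}\asymp(\log N)^{-1/3}$ proves the first bound.

**Two trees.** For two words $\omega_1,\omega_2$, let $E_{\omega_1,\omega_2}$ be the superlevel set at $t$ of $P^\theta(\omega_1[s],\omega_2[y])$, again extended by zero outside $[0,N)^2$. Estimate (16) holds as before.

For $z=(s_0,y_0)\in[0,N/2]^2$, consider the four sets obtained from the words $\omega_1,\omega_1^{s_0}$ and $\omega_2,\omega_2^{y_0}$. For $r\in[4,N/4]$, translate them by $-z$, divide by $r$, and apply Proposition 7. Average over both words and integrate against $\mathrm dt\,\mathrm d\lambda\,\mathrm dz\,\mathrm dr/r^2$.

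By (1) and (15), each point of $[1/2,1]^2$ corresponds to a pair (3) with $W_1\ge r/2$. So the left-hand side integrates to $\gtrsim N^2\log N/D$. For each set $F$, the perimeter term is $\tau r^{-1}\mathrm{Per}(F;z+r\Omega)$, which integrates to $O(\tau N^2\log N)$. By Proposition 6, the deficits contribute $O(N^2/\tau)$. Hence
$$\frac1D\lesssim\tau+\frac1{\tau\log N},$$
and $\tau=(\log N)^{-1/2}$ proves the second bound. ∎

### C.6 Proof of Theorem 3

The upper bounds are Proposition 5. Since $D_k\ge1$ and $D_k\ge D_2$, it remains to prove the last two lower bounds for $k=2$ and large $R$.

Every pinched manifold contains a bi-Lipschitz copy of the infinite binary tree, by the following standard construction. Draw the edges as geodesic segments of a large fixed length $l$, meeting at angles $2\pi/3$. By comparison with a hyperbolic plane, the Gromov product at each joint is bounded independently of $l$. Gromov hyperbolicity then shows that vertices $i$ edges apart are at distance between $i(l-C)$ and $il$, with $C$ independent of $l$.

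If $\rho=1$ and $m\ge1$, it follows that $B(o,R)$ contains a copy of $\{0,\dots,N\}\times\mathcal B_N$ with bounded distortion and $N\asymp R$.

If $\rho\ge2$, then $B(o,R)$ contains such a copy of $\mathcal B_N\times\mathcal B_N$. This is immediate when $\mathcal X$ has two pinched factors. Otherwise, it has a symmetric factor of rank at least two, and we use (F3). The quasi-isometric embedding given there is bi-Lipschitz on the product of two trees in $\mathbb H^2\times\mathbb H^2$ once $l$ is large enough.

A slicing of $B(o,R)$ restricts to these copies, and Proposition 9 concludes the proof. ∎

## References

D. Bakry and M. Ledoux. Lévy–Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. *Inventiones Mathematicae*, 123, 1996.

O. Bensaid and T. Nguyen. Embedding products of trees into higher rank. arXiv:2405.02226, 2024.

C. Bonet, L. Drumetz, and N. Courty. Sliced-Wasserstein distances and flows on Cartan-Hadamard manifolds. arXiv:2403.06560, 2024.

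M. Bonk and O. Schramm. Embeddings of Gromov hyperbolic spaces. *Geometric and Functional Analysis*, 10, 2000.

N. Bonnotte. *Unidimensional and Evolution Methods for Optimal Transportation*. PhD thesis, Université Paris-Sud, 2013.

J. Bourgain. The metrical interpretation of superreflexivity in Banach spaces. *Israel Journal of Mathematics*, 56, 1986.

M. Carrière, M. Cuturi, and S. Oudot. Sliced Wasserstein kernel for persistence diagrams. *ICML*, 2017.

J. Cheeger and B. Kleiner. Differentiating maps into $L^1$, and the geometry of BV functions. *Annals of Mathematics*, 171, 2010.

R. Díaz Martín, X. Liu, M. Thorpe, and S. Kolouri. Sandwich slice: Optimal transport potentials are optimal generalized slicers. arXiv:2609.05700, 2026.

R. Eldan. A two-sided estimate for the Gaussian noise stability deficit. *Inventiones Mathematicae*, 201, 2015.

D. Fisher and K. Whyte. Quasi-isometric embeddings of symmetric spaces. *Geometry & Topology*, 22, 2018.

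C. Gartland. Hyperbolic metric spaces and stochastic embeddings. arXiv:2406.10986, 2024.

C. Gartland and M. Ostrovskii. Lower estimates for $L_1$-distortion of transportation cost spaces. arXiv:2602.14852, 2026.

T. Haettel. Hyperbolic rigidity of higher rank lattices. arXiv:1607.02004, 2016.

P. W. Jones. Rectifiable sets and the traveling salesman problem. *Inventiones Mathematicae*, 102, 1990.

S. Kolouri, K. Nadjahi, U. Şimşekli, R. Badeau, and G. Rohde. Generalized sliced Wasserstein distances. *NeurIPS*, 2019.

R. Krauthgamer and J. R. Lee. Algorithms on negatively curved spaces. *FOCS*, 2006.

U. Lang and T. Schlichenmaier. Nagata dimension, quasisymmetric embeddings, and Lipschitz extensions. *International Mathematics Research Notices*, 2005.

T. Le, M. Yamada, K. Fukumizu, and M. Cuturi. Tree-sliced variants of Wasserstein distances. *NeurIPS*, 2019.

J. R. Lee and P. Raghavendra. Coarse differentiation and multi-flows in planar graphs. *Discrete & Computational Geometry*, 43, 2010.

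A. Naor and G. Schechtman. Planar earthmover is not in $L_1$. *SIAM Journal on Computing*, 37, 2007.

A. Naor and R. Young. Vertical perimeter versus horizontal perimeter. *Annals of Mathematics*, 188, 2018.

A. Naor and R. Young. Foliated corona decompositions. *Acta Mathematica*, 229, 2022.

J. Niles-Weed and J. Shkrob. Nearly sharp comparison results for sliced and max-sliced Wasserstein distances. arXiv:2608.13374, 2026.

R. Tessera. Asymptotic isoperimetry on groups and uniform embeddings into Banach spaces. *Commentarii Mathematici Helvetici*, 86, 2011.
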